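# UNIFORMLY CONDITIONED VARIABLE METRICS FOR BCG AND QMR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

**1.1. Motivation.** This paper concerns the norms in which the biconjugate gradient (BCG) and quasi-minimal residual (QMR) methods are optimal when they are applied, in exact arithmetic, to a nonsingular system

$$Ax=b,\qquad A\in\mathbb C^{N\times N}.$$

Barth and Manteuffel [BaMa94, Theorem 2.4] proved that a projection method on nested subspaces, if it does not break down, minimizes the error in the norm of some Hermitian positive definite (HPD) matrix $B$. This metric may depend on the initial guess $x_0$. It yields the estimate

$$\|e_n\|\le \mathcal C(B)^{1/2}\min_{q\in\mathcal P_n^o}\|q(A)e_0\|, \tag{1.1}$$

but the theorem gives no control of the condition number $\mathcal C(B)$. They asked for classes of matrices on which $\mathcal C(B)$ can be bounded independently of $x_0$.

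We determine the largest such class for BCG. Let $x_0$ range over $\mathbb C^N$, let the left starting vector be $w_0=r_0$, and let the minimal polynomial of $A$ have degree $d\ge3$. Then a uniform bound exists **if and only if $A$ is normal and an explicit angle $\Theta$, formed from its eigenvalues, is less than $\pi$.** On this class breakdown is impossible, so it no longer has to be assumed. In the norm of $(A^*A)^{1/2}$, we find the best uniform bound on the metric to within a factor $d^2$. In the same norm we find the best constant in an estimate of the form (1.1) exactly: it is $\sec(\Theta/2)$.

Section 2 first recalls how the conditioning of a metric is tied to the norms of the underlying projections. It then computes the largest norm of a complex symmetric projection under diagonal scaling. The key step is a maximum principle for the argument of a quotient of determinants.

In Section 3 we prove the characterization for the whole family BCG($p$) of [BaMa94], and for the metric assigned there to QMR($p$). For nonderogatory $A$ we also treat every rule $w_0=Jr_0$ with $J$ nonsingular.

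Section 4 describes the spectra with $\Theta<\pi$. They need not be collinear, as they must be for a fixed metric. We also decide when one bound serves for all normal matrices with spectrum in a given compact curve or region. Section 5 summarizes the results and their limits.

**1.2. Notation.** The symbols below are used in all sections.

| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert$, $\Vert\cdot\Vert_M$ | Euclidean inner product (linear in the first argument), Euclidean norm, and norm of an HPD matrix $M$. |
| $X^*$, $X^T$ | Adjoint, and transpose without conjugation. |
| $\mathcal C(V)$ | Ratio of the largest to the smallest singular value of $V$. |
| $\mathcal C_M(B)$ | $\mathcal C(M^{-1/2}BM^{-1/2})$. It is within a factor $\mathcal C(M)$ of $\mathcal C(B)$. |
| $e_n$, $r_n$ | Error $x-x_n$ and residual $Ae_n$. |
| $\mathcal P_n^o$ | Polynomials $q$ of degree at most $n$ with $q(0)=1$. |
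| $\mathcal K_n(r,A)$ | $\mathrm{sp}\{r,Ar,\dots,A^{n-1}r\}$. |
| $\mathcal K(r)$ | $\mathcal K_N(r,A)$. Its dimension is the *grade* of $r$. |
| $d$ | Degree of the minimal polynomial of $A$. |
| $\omega>0$, $\omega^S$ | A vector with positive entries, and $\prod_{j\in S}\omega_j$. |
| $\angle Z$ | Smallest opening of a closed sector with vertex $0$ that contains $Z\subset\mathbb C\setminus\{0\}$. It is $0$ if $Z$ is empty. |

## 2. A framework for bounding the metric.

**2.1. Projections and metrics.** A projection is unitarily similar to a direct sum of blocks $[0]$, $[1]$ and $\left[\begin{smallmatrix}1&t\\0&0\end{smallmatrix}\right]$ (see [HoJo13]). Hence, if $\Pi\ne0,I$ and $\|\Pi\|=\sec\alpha$ with $0\le\alpha<\pi/2$, then

$$\|I-\Pi\|=\sec\alpha,\qquad \|2\Pi-I\|=\tan\Big(\frac\pi4+\frac\alpha2\Big),\qquad |\langle u,v\rangle|\le\sin\alpha\,\|u\|\|v\| \tag{2.1}$$

for $u$ in the range and $v$ in the kernel of $\Pi$.

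A general theory of basis-dependent inner products for Krylov methods is given in [EiEr01]. When a bound on the projections of a method is known, it can be converted into a bound on the metric. The conversion below uses a halving argument that goes back to [GuGu71] and is developed for Petrov–Galerkin methods in [Ga26]. It is not new, and we include it for completeness.

LEMMA 2.1. *Let $\Pi_0,\dots,\Pi_m$ be projections on an $m$-dimensional inner product space, with $\operatorname{rank}\Pi_n=n$, $\Pi_i\Pi_j=\Pi_{\min(i,j)}$ and $\|\Pi_n\|\le\sec\alpha$. Let $v_j$ be a unit vector in the range of $\Pi_{j+1}-\Pi_j$, and put $\sigma=\tan(\pi/4+\alpha/2)$. Then*

$$\mathcal C([v_0,\dots,v_{k-1}])\le\min\{k\sigma,\ \sigma^{\lceil\log_2k\rceil}\},\qquad 1\le k\le m.$$

*Proof.* Let $v=\sum_{j<k}a_jv_j$. By (2.1), $|a_j|=\|(\Pi_{j+1}-\Pi_j)v\|\le\sigma\|v\|$. Thus $\|a\|\le\sqrt k\,\sigma\|v\|$. Also $\|v\|\le\sqrt k\,\|a\|$, and the first bound follows.

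If a sum of consecutive terms is split into an initial part $u$ and a final part $u'$, then (2.1) places $\|u+u'\|^2$ between $(1\mp\sin\alpha)(\|u\|^2+\|u'\|^2)$. Halve the sum $\lceil\log_2k\rceil$ times and use $(1+\sin\alpha)/(1-\sin\alpha)=\sigma^2$. □

In results of this type the bound on the projections is a hypothesis. For BCG the difficulty is to obtain such a bound for all initial guesses at once.

**2.2. Scaled projections.** Let $X\in\mathbb C^{m\times n}$, $1\le n<m$, and suppose that no $n\times n$ minor of $X$ vanishes. For a set $S$ of $n$ rows put $c_S=(\det X_S)^2$. For $\omega>0$ and $\Omega=\operatorname{diag}(\omega)$, the Cauchy–Binet formula gives

$$F(\omega):=\det(X^T\Omega X)=\sum_{|S|=n}c_S\,\omega^S .$$

Where $F(\omega)\ne0$ we define the complex symmetric projection

$$P(\omega)=\Omega^{1/2}X(X^T\Omega X)^{-1}X^T\Omega^{1/2}.$$

Scaled projections formed with $X^*$ in place of $X^T$ are classical [St89], [BeTe90]. In that setting every term of the determinant is positive. Here the terms may cancel, and $F$ can be free of positive zeros even when the $c_S$ do not lie in one half-plane. We show that only neighboring minors have to be compared.

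**Definition 2.2.** A *pencil* is a family of row sets of one of the forms

$$\{T\cup\{j\}:j\notin T\},\quad |T|=n-1,\qquad\text{or}\qquad\{U\setminus\{j\}:j\in U\},\quad|U|=n+1.$$

We write $\theta(X)$ for the largest value of $\angle\{c_S:S\in\mathcal S\}$ over all pencils $\mathcal S$.

Multiplying $X$ on the right by a nonsingular matrix multiplies all $c_S$ by one constant. It changes neither $\theta(X)$ nor $P(\omega)$.

Let $T,T'$ be disjoint sets of rows with $|T|<n<|T|+|T'|$. Normalize $X$ so that the rows in $T$ are $[I,0]$, and let $X'$ consist of the rows $T'$ and the last $n-|T|$ columns. The squared minors of $X'$ are the numbers $c_{T\cup S}$ with $S\subset T'$. Each pencil of $X'$ corresponds to part of a pencil of $X$, so

$$\theta(X')\le\theta(X). \tag{2.2}$$

We call $X'$ the *reduction* of $X$ given by $(T,T')$.

LEMMA 2.3. *Let $G=G^T$ satisfy $GRG=G$, where $R$ is real, diagonal and nonsingular. If $\operatorname{Im}G$ is semidefinite, then $G$ is real.*

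*Proof.* The symmetric matrix $Z=2G-R^{-1}$ satisfies $ZRZ=R^{-1}$, so $Z^{-1}=RZR$. For a symmetric matrix the entrywise imaginary part equals $(Z-Z^*)/2i$. Therefore

$$R(\operatorname{Im}Z)R=\operatorname{Im}(Z^{-1})=-Z^{-*}(\operatorname{Im}Z)Z^{-1}.$$

The two outer expressions are semidefinite with opposite signs, so both vanish. □

The next lemma is the main step. Excluding zeros by an induction on the angle between partial sums is a familiar strategy for partition functions [Ba16]. Here the induction is closed by a maximum principle, which loses nothing in the angle.

LEMMA 2.4. *Suppose that $\theta=\theta(X)<\pi$. Write $F=f_0+\omega_mf_1$, where $f_0$ and $f_1$ depend on $\omega'=(\omega_1,\dots,\omega_{m-1})$. Then for all $\omega'>0$,*

$$f_0f_1\ne0,\qquad|\operatorname{Arg}(f_0/f_1)|\le\theta .$$

*In particular, $F(\omega)\ne0$ for all $\omega>0$.*

*Proof.* We use induction on $m$, for all $n$ at once. If $m\le3$, then $n=1$ or $n=m-1$, and all row sets lie in one pencil. The numbers $c_S$ lie in a sector of opening $\theta<\pi$, and $f_0,f_1$ are nonzero elements of that sector.

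Let $m\ge4$. Each of $f_0,f_1$ is either a single nonzero term or, up to a constant, the polynomial $F$ of a reduction with $m-1$ rows. By induction neither vanishes for $\omega'>0$. Thus $h=f_0/f_1$ has a real-analytic argument $\varphi$ on the positive orthant. Since $h$ is homogeneous, $\varphi$ is a function on the orthant modulo positive scalars. Taking logarithms identifies this space with $\mathbb R^{m-2}$.

*Step 1: behavior at infinity.* Take a sequence tending to infinity in $\mathbb R^{m-2}$. Scale each term so that its $n$th largest weight is $1$, and pass to a subsequence along which every weight converges in $[0,\infty]$. Let $T$ index the infinite limits and $T'$ the finite positive ones. Then $|T|\le n-1$ and $|T|+|T'|\ge n$. Also $|T'|<m-1$, because the sequence does not converge in $\mathbb R^{m-2}$.

For $S\subset\{1,\dots,m-1\}$, the ratio $\omega^S/\omega^T$ tends to $0$ unless $T\subset S\subset T\cup T'$. Hence $f_0/\omega^T$ and $f_1/\omega^T$ converge, up to a common constant, to the corresponding polynomials of the reduction given by $(T,T'\cup\{m\})$, evaluated at positive weights. This reduction has fewer than $m$ rows. By induction and (2.2), $h$ converges to a nonzero number with argument in $[-\theta,\theta]$.

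It follows that $\limsup|\operatorname{Arg}h|\le\theta<\pi$ at infinity, so $\operatorname{Arg}h$ is continuous outside a large ball. The exterior of the ball is connected, since $m-2\ge2$. After adding a multiple of $2\pi$ to $\varphi$, we have $\varphi=\operatorname{Arg}h$ there, and so

$$\limsup|\varphi|\le\theta\quad\text{at infinity}. \tag{2.3}$$

*Step 2: expansion at an extremum.* Suppose that $|\varphi|>\theta$ somewhere. By (2.3), $\varphi$ has a global maximum or minimum at a point $\hat\omega$ with $|\varphi(\hat\omega)|>\theta$.

Normalize the last row of $X$ to $(1,0,\dots,0)$. Multiply the other rows by $\hat\omega_j^{1/2}$, and write the resulting $(m-1)\times n$ matrix as $[y,Y]$, where $y$ is its first column. Put $\omega_j=\hat\omega_j(1+s_j)$ with $s$ real, and let $H=\operatorname{diag}(s)$. Then

$$f_0=\det\big([y,Y]^T(I+H)[y,Y]\big),\qquad f_1=\det\big(Y^T(I+H)Y\big).$$

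Let $Q=Y(Y^TY)^{-1}Y^T$, with $Q=0$ if $n=1$. Replacing $y$ by $(I-Q)y$ does not change $f_0$, so we may assume that $Y^Ty=0$. As a function of $s$, the quotient $h$ is the Schur complement

$$h(s)=y^T(I+H)y-y^THY\big(Y^T(I+H)Y\big)^{-1}Y^THy .$$

In particular $y^Ty=h(0)\ne0$. With $u=y/(y^Ty)^{1/2}$, a Neumann series gives, for small $s$,

$$\frac{h(s)}{h(0)}=1+\sum_ju_j^2s_j+\sum_{k\ge1}(-1)^ku^TH(QH)^ku . \tag{2.4}$$

*Step 3: the maximum principle.* If some $u_j=0$, then the Schur complement formula shows that $h$ is constant when only $s_j$ varies. Letting $s_j\to\infty$ contradicts (2.3). So $D=\operatorname{diag}(u)$ is nonsingular.

The gradient of $\varphi$ vanishes at $s=0$, so every $u_j^2$ is real. Put $R=D^{-2}$ and $G=DQD$. Then $R$ is real, $G=G^T$, and $GRG=G$. Since $Hu=Ds$,

$$u^TH(QH)^ku=s^TG(RHG)^{k-1}s,\qquad k\ge1. \tag{2.5}$$

The linear term in (2.4) is real, and therefore

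$$\varphi(s)-\varphi(0)=-s^T(\operatorname{Im}G)s+O(\|s\|^3).$$

At an extremum this forces $\operatorname{Im}G$ to be semidefinite. By Lemma 2.3, $G$ is real. By (2.5), every term of (2.4) is then real. Thus $\varphi$ is constant near $\hat\omega$, and by analyticity it is constant everywhere. This contradicts (2.3).

We conclude that $|\varphi|\le\theta$. In particular $h$ is never a negative real number, and $F=f_1(h+\omega_m)\ne0$. □

To pass from this lemma to a norm bound we use Takagi's factorization [HoJo13]. It implies that a complex symmetric matrix $Z$ has a vector $v\ne0$ with $Zv=\|Z\|\bar v$. The same device is used to compute structured singular values of symmetric matrices [YaKi95].

THEOREM 2.5. *Let $X$ have no vanishing $n\times n$ minor, and let $\theta=\theta(X)$.*

1. *If $\theta<\pi$, then $P(\omega)$ exists for every $\omega>0$, and $\sup_{\omega>0}\|P(\omega)\|=\sec(\theta/2)$.*
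2. *If $\theta\ge\pi$, then $\|P(\omega)\|$ is unbounded on $\{\omega>0:F(\omega)\ne0\}$.*
3. *If $\theta>\pi$, then $F(\omega)=0$ for some $\omega>0$.*

*Proof.* Let $\theta<\pi$. By Lemma 2.4, $P=P(\omega)$ exists. Put $\rho=\|2P-I\|$. For the upper bound we may assume that $\rho>1$. Choose $v\ne0$ with $(2P-I)v=\rho\bar v$. Then

$$Pv=\tfrac12(v+\rho\bar v)\ne0,\qquad(I-P)v=\tfrac12(v-\rho\bar v)=-DPv,$$

where $D$ is diagonal, with $D_j=(\rho\bar v_j-v_j)/(\rho\bar v_j+v_j)$ if $v_j\ne0$ and $D_j=1$ otherwise. Each $D_j$ has the form $(1-\xi)/(1+\xi)$ with $|\xi|\le1/\rho$. Hence $D_j\ne0$ and $|\operatorname{Arg}D_j|\le2\arctan(1/\rho)$.

Write $Pv=\Omega^{1/2}Xa$ with $a\ne0$. Since $X^T\Omega^{1/2}(I-P)=0$, we obtain $X^T\Omega DXa=0$. By Lemma 2.4, $\theta(D^{1/2}X)\ge\pi$. The squared minors of $D^{1/2}X$ are $c_S\prod_{j\in S}D_j$. Along a pencil, these products equal a common constant times $D_j$, or a common constant times $1/D_j$. Therefore

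$$\pi\le\theta+4\arctan(1/\rho),\qquad\text{that is,}\qquad\rho\le\tan\frac{\pi+\theta}4 .$$

By (2.1), $\|P\|\le\sec(\theta/2)$.

For the remaining assertions, fix a pencil $\{S_j\}$ with $\angle\{c_{S_j}\}=\theta$, and fix positive numbers $\tau_j$. We let $\varepsilon\to0$ in one of the following scalings.

* If $S_j=T\cup\{j\}$, normalize the rows in $T$ to $[I,0]$. Take $\omega_j=\varepsilon^{-2}$ on $T$ and $\omega_j=\tau_j$ elsewhere, and multiply the first $n-1$ columns of $\Omega^{1/2}X$ by $\varepsilon$. At $\varepsilon=0$ this matrix becomes $I\oplus y$, where $y_j^2=\tau_jc_{S_j}$. If $y^Ty\ne0$, then $P(\omega)\to I\oplus yy^T/y^Ty$.

* If $S_j=U\setminus\{j\}$, take $\omega_j=1/\tau_j$ on $U$ and $\omega_j=\varepsilon^2$ elsewhere. At $\varepsilon=0$ the range of $\Omega^{1/2}X$ is $\{v\in\mathbb C^U:y^Tv=0\}$, where $y_j=\pm\tau_j^{1/2}\det X_{S_j}$. Again $y_j^2=\tau_jc_{S_j}$. If $y^Ty\ne0$, then $P(\omega)\to(I-yy^T/y^Ty)\oplus0$.

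In both cases the limit has norm $\|y\|^2/|y^Ty|$. As $\tau$ varies, $y^Ty/\|y\|^2$ fills a dense subset of the convex hull of the points $c_{S_j}/|c_{S_j}|$. If $\theta<\pi$, this hull is at distance $\cos(\theta/2)$ from the origin. If $\theta\ge\pi$, it contains the origin and nonzero points arbitrarily close to it. This proves parts 1 and 2.

If $\theta>\pi$, the origin is interior to the hull. The real-linear map $\tau\mapsto\sum\tau_jc_{S_j}$ is then onto $\mathbb C$ and vanishes at some $\tau>0$. In both scalings the scaled matrix $Z$ is smooth in $(\tau,\varepsilon)$ through $\varepsilon=0$. At $\varepsilon=0$, $\det Z^TZ$ equals $\sum\tau_jc_{S_j}$ times a smooth positive function of $\tau$. The implicit function theorem gives a zero with $\tau>0$ and $\varepsilon>0$. □

## 3. Uniform bounds for BCG and QMR.

We now apply Theorem 2.5 to methods based on Lanczos biorthogonalization. We first show that a uniform bound on the metric forces a diagonal structure on the problem.

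**3.1. The Lanczos projections.** Fix an integer $p\ge0$ and a nonsingular matrix $J$, and take $w_0=Jr_0$. The usual choice is $J=I$. Following [BaMa94], the iterates of BCG($p$) satisfy

$$x_n\in x_0+\mathcal K_n(r_0,A),\qquad e_n\perp\mathcal Y_n(r_0):=(A^*)^p\mathcal K_n(Jr_0,A^*).$$

Standard BCG is $p=1$. The iterates for $p=0$ cannot be computed in practice, but they are well defined, and their Lanczos vectors are those of standard QMR. Put

$$\Delta_n(r)=\det\big[\langle A^{p+i+k}r,Jr\rangle\big]_{i,k=0}^{n-1}.$$

If $\Delta_n(r)\ne0$, let $\Pi_n(r)$ be the projection of $\mathcal K(r)$ onto $\mathcal K_n(r,A)$ along $\mathcal K(r)\cap\mathcal Y_n(r)^\perp$. Since $e_0\in\mathcal K(r_0)$, we have $e_n=(I-\Pi_n(r_0))e_0$.

Let $m$ be the grade of $r_0$. We call $x_0$ *regular* if $\Delta_n(r_0)\ne0$ for $1\le n\le m$. This is the no-breakdown hypothesis of [BaMa94, Theorem 2.4]. For regular $x_0$ the ranges of the $\Pi_n$ increase and their kernels decrease, so $\Pi_i\Pi_j=\Pi_{\min(i,j)}$. The right Lanczos vector $v_j$ spans the range of $\Pi_{j+1}-\Pi_j$.

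A *metric* at $x_0$ is an HPD matrix $B$ with $e_n\perp_B\mathcal K_n(r_0,A)$ for all $n\le m$. For a fixed HPD matrix $M$ define

$$\kappa_M(x_0)=\inf\{\mathcal C_M(B):B\text{ is a metric at }x_0\},$$

with $\kappa_M(x_0)=\infty$ if $x_0$ is not regular. We write $\kappa=\kappa_I$. The infimum covers every choice of the free diagonal matrix in [BaMa94, Theorem 2.4]. Whether $\kappa_M$ is bounded does not depend on $M$.

The following generic statement is known; see [Jo92].

LEMMA 3.1. *For any integer $p$, possibly negative, almost every $r\in\mathbb C^N$ has grade $d$ and satisfies $\Delta_n(r)\ne0$ for $1\le n\le d$.*

*Proof.* Take $r$ of grade $d$. Choose $w$ so that $w^*A^{p+k}r$ is $0$ for $0\le k<n-1$ and is $1$ for $k=n-1$. Then $\det[w^*A^{p+i+k}r]=\pm1$, so this determinant is a nonzero polynomial in $r$ and $\bar w$. Since $J$ is nonsingular, $\Delta_n$ is a nonzero polynomial in $r$ and $\bar r$, and its zeros form a null set. Finally, $\Delta_d(r)\ne0$ implies that $r$ has grade $d$. □

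LEMMA 3.2. *If $\kappa_M(x_0)<K$ for almost every $x_0\in\mathbb C^N$, then $\|2\Pi_n(r)-I\|_M\le\sqrt K$ whenever $\Delta_n(r)\ne0$.*

*Proof.* Take $x_0$ with $\kappa_M(x_0)<K$ such that the conclusion of Lemma 3.1 holds at $r_0$ for both $p$ and $p-1$. Write $r_k=q_k(A)r_0$ with $q_k\in\mathcal P_k^o$. Then $\langle A^{p-1+i}q_k(A)r_0,Jr_0\rangle=0$ for $i<k$. If $\deg q_k<k$, the $k$th determinant for $p-1$ would vanish. So $\deg q_k=k$, and $e_0,\dots,e_{d-1}$ are linearly independent.

It follows that $e_n,\dots,e_{d-1}$ span the kernel of $\Pi_n$. For every metric $B$, the projection $\Pi_n$ is therefore $B$-orthogonal, and $2\Pi_n-I$ is a $B$-isometry. Hence

$$\|(2\Pi_n(r)-I)f(A)r\|_M\le\sqrt K\,\|f(A)r\|_M$$

for every polynomial $f$ and almost every $r$. Both sides are continuous in $r$ wherever $\Delta_n(r)\ne0$. □

LEMMA 3.3. *Let $d=N\ge3$, and suppose that $\|\Pi_1(r)\|,\|\Pi_2(r)\|\le C$ for almost every $r\in\mathbb C^N$. Then $A$ has $N$ distinct eigenvalues, and its eigenvectors satisfy $\langle y_i,Jy_j\rangle=0$ for $i\ne j$.*

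*Proof.* Let $Q_n(r)$ be the orthogonal projection onto $\mathcal Y_n(r)$. For almost every $r$ we have $\mathcal K(r)=\mathbb C^N$ and $\Pi_n=\Pi_nQ_n$. Thus

$$\|v\|\le C\|Q_n(r)v\|,\qquad v\in\mathcal K_n(r,A),\quad n=1,2. \tag{3.1}$$

By continuity, (3.1) holds at every $r$ with $\dim\mathcal Y_n(r)=n$.

Let $Ay=\lambda y$ with $y\ne0$. The case $n=1$ gives $\langle y,Jy\rangle\ne0$. Suppose that $Jy$ is not an eigenvector of $A^*$, so that $\dim\mathcal Y_2(y)=2$.

Let $v$ have a nonzero component in the generalized eigenspace of $\lambda$. Then $(A-tI)^{-1}v$ has a pole at $t=\lambda$. Its leading coefficient is an eigenvector for $\lambda$, hence a multiple of $y$, because $d=N$. So suitable multiples $r(t)$ of $(A-tI)^{-1}v$ tend to $y$ as $t\to\lambda$. Since $v\in\mathcal K_2(r(t),A)$, (3.1) gives $\|v\|\le C\|Q_2(y)v\|$ in the limit. Such vectors $v$ are dense, while $Q_2(y)$ has rank $2<N$. This is impossible.

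Thus $Jy$ is an eigenvector of $A^*$. Its eigenvalue is $\bar\lambda$, because $\langle y,Jy\rangle\ne0$. So $Jy$ is orthogonal to the range of $A-\lambda I$. This range cannot contain $y$, which shows that $\lambda$ is simple. It does contain the eigenvectors for all other eigenvalues. □

**3.2. The biconjugate gradient method.** The quantity that decides the question is the following.

**Definition 3.4.** Given distinct numbers $\lambda_1,\dots,\lambda_d$ and nonzero numbers $\eta_1,\dots,\eta_d$, put

$$z_j(T)=\eta_j\prod_{i\in T,\ i\ne j}(\lambda_j-\lambda_i)^2,\qquad T\subset\{1,\dots,d\},$$

$$\Theta(\lambda,\eta)=\max_T\ \max\Big\{\angle\{z_j(T):j\in T\},\ \ \angle\{z_j(T):j\notin T\}\Big\}.$$

The *spectral angle* $\Theta_p(A)$ of a normal matrix is this number for its distinct eigenvalues, with $\eta_j=\lambda_j^p$.

Let $X_n$ be the $d\times n$ matrix with entries $\eta_j^{1/2}\lambda_j^k$, $0\le k<n$. Its squared minors are nonzero, since

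$$c_S=\prod_{j\in S}\eta_j\prod_{i,j\in S,\ i<j}(\lambda_j-\lambda_i)^2 .$$

Using this formula for sets of every size, we have $c_{T\cup\{j\}}=c_Tz_j(T)$ for $j\notin T$, and $c_{U\setminus\{j\}}=c_U/z_j(U)$ for $j\in U$. Therefore

$$\Theta(\lambda,\eta)=\max_{1\le n<d}\theta(X_n). \tag{3.2}$$

Now let $A$ be normal, $J=I$, $\eta_j=\lambda_j^p$ and $M=(A^*A)^{p/2}$. Let $\omega_j$ be the squared length of the component of $r$ in the eigenspace of $\lambda_j$. For all polynomials $f$ and $g$,

$$\|f(A)r\|_M^2=\sum_j|\eta_j|\omega_j|f(\lambda_j)|^2,\qquad\langle A^pf(A)g(A)r,Jr\rangle=\sum_j\eta_j\omega_jf(\lambda_j)g(\lambda_j). \tag{3.3}$$

Hence $f(A)r\mapsto\big(\eta_j^{1/2}\omega_j^{1/2}f(\lambda_j)\big)_{\omega_j>0}$ is an isometry from $\mathcal K(r)$, with the $M$-norm, onto $\mathbb C^m$, where $m$ is the grade of $r$. In these coordinates, for $n<m$,

$$\Delta_n(r)=F(\omega),\qquad\Pi_n(r)=P(\omega). \tag{3.4}$$

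Here $F$ and $P$ are formed from $X_n$ after deleting the rows with $\omega_j=0$. For $n=m$ the determinant is a single nonzero term and $\Pi_m=I$.

THEOREM 3.5. *Let $A$ be nonsingular with $d\ge3$, and let $p\ge0$. Consider BCG($p$) with $w_0=r_0$ and $x_0\in\mathbb C^N$. The following are equivalent.*

*(a) There is a $K<\infty$ with $\kappa(x_0)\le K$ for almost every $x_0$.*

*(b) Every $x_0$ is regular, and $\sup_{x_0}\kappa(x_0)<\infty$.*

*(c) $A$ is normal and $\Theta=\Theta_p(A)<\pi$.*

*When they hold, put $M=(A^*A)^{p/2}$ and $\sigma=\tan\frac{\pi+\Theta}4$. Then*

$$\sigma^2\le\sup_{x_0}\kappa_M(x_0)\le\min\{d^2\sigma^2,\ \sigma^{2\lceil\log_2d\rceil}\}, \tag{3.5}$$

*and at every step, for every $x_0$,*

$$\|e_n\|_M\le\sec(\Theta/2)\min_{q\in\mathcal P_n^o}\|q(A)e_0\|_M . \tag{3.6}$$

*For each such $A$, the constant in (3.6) is the smallest possible.*

*If $A$ is not normal, or if $A$ is normal and $\Theta_p(A)>\pi$, then some $x_0$ is not regular.*

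*Proof.* Clearly (b) implies (a).

*(a) implies (c).* By Lemma 3.2, the projections $\Pi_n(r)$ are uniformly bounded wherever they exist. Take $r$ of grade $d$, and let $A'$ be the restriction of $A$ to $\mathcal K(r)$. For starting vectors in $\mathcal K(r)$, the determinants and projections depend only on $A'$. Lemmas 3.1 and 3.3, applied to $A'$, show that it has $d$ distinct eigenvalues and orthogonal eigenvectors.

Thus the minimal polynomial of $A$ has simple roots, and the components of $r$ in the eigenspaces of $A$ are mutually orthogonal. Vectors of grade $d$ are dense, so this orthogonality holds for every $r$. Hence $A$ is normal. Now (3.2), (3.4) and part 2 of Theorem 2.5 give $\Theta<\pi$.

*(c) implies (b) and the upper bounds.* By (2.2), (3.2), (3.4) and part 1 of Theorem 2.5, every $x_0$ is regular and

$$\sup_{r,n}\|\Pi_n(r)\|_M=\sec(\Theta/2). \tag{3.7}$$

For $q\in\mathcal P_n^o$ we have $e_0-q(A)e_0\in\mathcal K_n(r_0,A)$, so $e_n=(I-\Pi_n)q(A)e_0$. Together with (2.1), this proves (3.6).

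Scale the Lanczos vectors to unit $M$-norm, and append an $M$-orthonormal basis of the $M$-orthogonal complement of $\mathcal K(r_0)$. Call the resulting square matrix $V$. Since $e_n\in\mathrm{sp}\{v_n,\dots,v_{m-1}\}$, the matrix $B=V^{-*}V^{-1}$ is a metric, and $\mathcal C_M(B)=\mathcal C(M^{1/2}V)^2$. The extreme singular values of a matrix with unit columns lie on either side of $1$, so the appended columns do not affect this condition number. Lemma 2.1 gives the upper bound in (3.5), and (b) follows.

*The lower bounds.* By (3.7) and (2.1), $\sup\|2\Pi_n(r)-I\|_M=\sigma$. The lower bound in (3.5) follows from Lemma 3.2.

For the sharpness of (3.6), choose $T$ and $j\ne l$, both in $T$ or both outside $T$, such that $z_j(T)$ and $z_l(T)$ make the angle $\Theta$. Put $U=T\cup\{j,l\}$. Then $z_j(U)/z_l(U)=z_j(T)/z_l(T)$, so $\angle\{z_i(U):i\in U\}=\Theta$. Let $n=|U|-1$, and let $r_0$ vary over the vectors whose nonzero eigencomponents are indexed by $U$. By Theorem 2.5, $\sup\|\Pi_n(r_0)\|_M=\sec(\Theta/2)$ over these vectors.

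For such $r_0$, the space $\mathcal K_n(r_0,A)$ has codimension one in $\mathcal K(r_0)$. It does not contain $e_0$, since otherwise $r_0$ would have grade at most $n$. The minimizing vector $\hat e=q(A)e_0$ in (3.6) therefore spans the $M$-orthogonal complement of $\ker(I-\Pi_n)$ in $\mathcal K(r_0)$. Hence

$$\|e_n\|_M=\|(I-\Pi_n)\hat e\|_M=\|I-\Pi_n\|_M\|\hat e\|_M=\|\Pi_n\|_M\|\hat e\|_M ,$$

and no smaller constant is possible.

*Breakdown.* If every eigenvector of $A^*$ is an eigenvector of $A$, then splitting off eigenvectors one at a time shows that $A$ is normal. So if $A$ is not normal, some eigenvector $r_0$ of $A^*$ has grade at least $2$, and $\Delta_2(r_0)=0$. If $A$ is normal and $\Theta>\pi$, apply part 3 of Theorem 2.5. □

For HPD $A$ and $p=1$ we have $\Theta=0$ and $M=A$, and (3.6) is the optimality of the conjugate gradient method. For $\Theta>0$ we have $\sec(\Theta/2)<\sigma$. By (3.5), the estimate (3.6) is then better than any uniform estimate obtainable from the $M$-norm version of (1.1).

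The last assertion of the theorem has a further consequence. Outside the borderline case $\Theta=\pi$, if the no-breakdown hypothesis holds at every $x_0$, then the metrics can automatically be chosen uniformly conditioned.

**3.3. The quasi-minimal residual method.** Let $V$ now hold the $m$ right Lanczos vectors, scaled to unit Euclidean length. QMR($p$) minimizes $\|\xi\|$ over the residuals $q(A)r_0=V\xi$ with $q\in\mathcal P_n^o$. The case $p=0$ is the method of [FrNa91]. The metric assigned to it in [BaMa94, (3.26)] is given on $\mathcal K(r_0)$ by

$$\|v\|_B=\|\xi\|,\qquad\text{where }Av=V\xi. \tag{3.8}$$

COROLLARY 3.6. *Let $d\ge3$ and $w_0=r_0$. The metric (3.8) is uniformly conditioned for almost every $x_0\in\mathbb C^N$ if and only if $A$ is normal and $\Theta_p(A)<\pi$. In that case it exists and is uniformly conditioned for every $x_0$. If also $p=0$, then with $\sigma$ as in Theorem 3.5 the QMR residuals satisfy*

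$$\|r_n\|\le\min\{(n+1)\sigma,\ \sigma^{\lceil\log_2(n+1)\rceil}\}\ \min_{q\in\mathcal P_n^o}\|q(A)r_0\|,\qquad n<m .$$

*Proof.* The condition number of (3.8) is within a factor $\mathcal C(A)^2$ of $\mathcal C(V)^2$. If $\mathcal C(V)$ is bounded almost everywhere, then the construction of $B$ in the preceding proof, with $M=I$, gives (a), and hence (c).

Conversely, under (c), Lemma 2.1 bounds the conditioning of the Lanczos basis in the $M$-norm. Changing the norm and rescaling the columns cost at most a factor $\mathcal C(M)$.

Every residual $q(A)r_0$ with $q\in\mathcal P_n^o$ is a combination of the first $n+1$ columns of $V$. Hence $\|r_n\|\le\mathcal C([v_0,\dots,v_n])\|q(A)r_0\|$, which is Nachtigal's inequality [Na91]. For $p=0$ we have $M=I$, and Lemma 2.1 applies directly. □

**3.4. Other left starting vectors.** Nonnormal matrices are admitted once $J$ is adapted to their eigenvectors. Here we assume, as in [BaMa94], that $d=N$.

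THEOREM 3.7. *Let $d=N\ge3$, and take $w_0=Jr_0$ with $J$ fixed and nonsingular. Then each of (a) and (b) in Theorem 3.5 is equivalent to the following condition.*

*(c′) $A$ has distinct eigenvalues $\lambda_j$, its eigenvectors satisfy $\langle y_i,Jy_j\rangle=0$ for $i\ne j$, and $\Theta=\Theta(\lambda,\eta)<\pi$ for $\eta_j=\lambda_j^p\langle y_j,Jy_j\rangle$.*

*In that case (3.5) and (3.6) hold, and (3.6) is sharp, in the norm $\|\sum a_jy_j\|_M^2=\sum|\eta_j||a_j|^2$.*

*Proof.* By Lemmas 3.1–3.3, (a) implies the first two parts of (c′). Whenever these hold, the $\eta_j$ are nonzero because $J$ is nonsingular, and (3.3) is valid for $r=\sum a_jy_j$ with $\omega_j=|a_j|^2$. Once normality had been established, the proof of the equivalence and of the bounds in Theorem 3.5 used it only through (3.3). That proof therefore applies unchanged. □

## 4. The admissible spectra.

In this section $A$ is normal and $w_0=r_0$. Apart from minimal polynomials of low degree, a three-term conjugate gradient method with a fixed metric exists only for $B$-normal(1) matrices, whose eigenvalues are collinear [FaMa84]. The following examples show what is gained by letting the metric vary within a uniformly conditioned family.

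*Spectra on or near a line.* For collinear eigenvalues all factors $(\lambda_j-\lambda_i)^2$ have the same argument, so $\Theta_p(A)=\angle\{\lambda_j^p\}$. More generally, suppose that $|\operatorname{Arg}\lambda_j|\le\alpha$ for all $j$. Suppose also that, for each $j$, the acute angles between a fixed line and the chords $[\lambda_i,\lambda_j]$, $i\ne j$, add up to at most $\beta$. Adding arguments in Definition 3.4 gives

$$\Theta_p(A)\le2p\alpha+4\beta .$$

*Spectra far from every line.* On the unit circle, $(\lambda_j-\lambda_i)^2=-\lambda_i\lambda_j|\lambda_j-\lambda_i|^2$. Up to positive factors and a common constant, $z_j(T)$ equals $\lambda_j^{p+|T|}$ for $j\notin T$ and $\lambda_j^{p+|T|-2}$ for $j\in T$. So for unitary $A$,

$$\Theta_p(A)\le\max_{p\le k\le p+d-2}\angle\{\lambda_1^k,\dots,\lambda_d^k\}.$$

Let $\zeta=e^{2\pi i/7}$. The $k$th powers of $\zeta,\zeta^2,\zeta^4$ form the same set, its conjugate, or $\{1\}$. Each of these lies in a sector of opening $6\pi/7$. If every eigenvalue is within an angle $\delta$ of one of these three points, then

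$$\Theta_p(A)\le\frac{6\pi}7+2(p+d-2)\delta .$$

For every $d\ge3$, a small $\delta$ thus gives matrices with uniformly conditioned metrics whose spectra stay a fixed distance from being collinear.

In the last example the clusters shrink as $d$ grows. The next theorem shows that a bound valid for all spectra in a fixed curve or region forces collinearity.

THEOREM 4.1. *Let $p\ge0$, and let $E\subset\mathbb C\setminus\{0\}$ be compact with infinitely many limit points. For BCG($p$) with $w_0=r_0$, the following are equivalent.*

*(i) There is a $K<\infty$ such that $\kappa(x_0)\le K$ for every normal matrix of any order with spectrum in $E$, and every complex $x_0$.*

*(ii) $E$ lies on a straight line, and $\angle\{\lambda^p:\lambda\in E\}<\pi$.*

*Proof.* Assume (i). Since $\mathcal C(M)$ is bounded in terms of $E$ and $p$, Theorem 3.5 gives a number $\Theta_0<\pi$ that bounds the spectral angle of every finite subset of $E$ with at least three points. Taking $T=\emptyset$ and using compactness, we get $\angle\{\lambda^p:\lambda\in E\}\le\Theta_0$.

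Let $z$ be a limit point of $E$, and let $\lambda,\mu\in E\setminus\{z\}$ be distinct. Let $T$ consist of $k$ points of $E$ that tend to $z$. In the limit,

$$\Big|\operatorname{Arg}\Big[\Big(\frac\lambda\mu\Big)^p\Big(\frac{\lambda-z}{\mu-z}\Big)^{2k}\Big]\Big|\le\Theta_0,\qquad k\ge1 .$$

Let $\rho$ be the number of modulus one with the argument of $(\lambda-z)^2/(\mu-z)^2$. The powers of $\rho$ miss an open arc of length $2(\pi-\Theta_0)$. So $\rho$ is a root of unity of order at most $\pi/(\pi-\Theta_0)$. It therefore lies in a finite set that does not depend on $z$, $\lambda$ or $\mu$.

Fixing $z$ and $\mu$, we see that $E$ lies on finitely many lines through $z$. One of them, $\ell$, contains infinitely many limit points. Now choose $\mu\in E\cap\ell$, and suppose that some $\lambda\in E$ is not on $\ell$. As $z$ runs through the limit points in $\ell\setminus\{\mu\}$, the argument of $(\mu-z)^2$ is constant, while that of $(\lambda-z)^2$ takes infinitely many values. This is a contradiction, so $E\subset\ell$.

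Assume (ii). We use a standard triangular factorization argument. Write $A=aI+bH$ with $H$ Hermitian and $b\ne0$. Then $\mathcal K_n(r_0,A^*)=\mathcal K_n(r_0,A)$, and $A$ is tridiagonal in the orthonormal Lanczos basis of $\mathcal K(r_0)$ generated by $H$. In this basis, for a suitable real $\psi$, the matrix $G=e^{i\psi}A^p$ has $p$ diagonals on each side of the main one, and

$$\tfrac12(G+G^*)\ge\gamma_0I,\qquad\|G\|\le\gamma_1,$$

where $\gamma_0,\gamma_1>0$ depend only on $E$ and $p$. The leading principal submatrices of $G$ are nonsingular. So $x_0$ is regular, and $G=LU$ with $L$ unit lower triangular. Each factor has at most $p+1$ nonzero diagonals.

Every Schur complement arising in this factorization has Hermitian part at least $\gamma_0I$. Its inverse is a principal submatrix of $G^{-1}$, whose Hermitian part is at least $(\gamma_0/\gamma_1^2)I$. So the Schur complement has norm at most $\gamma_1^2/\gamma_0$. The entries of $U$ and $L$ are therefore bounded by $\gamma_1^2/\gamma_0$ and $\gamma_1^2/\gamma_0^2$, respectively. Hence

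$$\|U\|\le(p+1)\gamma_1^2/\gamma_0,\qquad\|U^{-1}\|\le\|G^{-1}\|\,\|L\|\le(p+1)\gamma_1^2/\gamma_0^3 .$$

The first $n$ entries of $Ge_n$ vanish, and so do those of $Ue_n$ and $U^*Ue_n$. Extend $U^*U$ by $\|U\|^2I$ on $\mathcal K(r_0)^\perp$. The result is a metric with condition number at most $(p+1)^4(\gamma_1/\gamma_0)^8$. □

## 5. Conclusion.

The theorem of Barth and Manteuffel supplies a metric for each run of BCG that does not break down. For $d\ge3$ and $w_0=r_0$, we have shown that these metrics can be conditioned uniformly in $x_0\in\mathbb C^N$ exactly when $A$ is normal and its spectral angle is less than $\pi$. The same condition governs the metric (3.8) of QMR. It rules out breakdown, and it gives the exact worst-case loss $\sec(\Theta/2)$ of BCG($p$) against the optimal Krylov iterate in the norm of $(A^*A)^{p/2}$.

The necessity and sharpness statements use complex initial guesses. For real data the upper bounds remain valid, but the admissible class may be larger. We have not treated left starting vectors that depend nonlinearly on $r_0$, and for QMR we have proved necessity only for the metric (3.8). Finally, (3.5) determines the best uniform condition number only to within a factor $d^2$, and its exact value remains to be found.
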